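# How Many Packets Prevent Overfitting in Pipelined Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a device sends its data to an edge node in packets, while the node runs Stochastic Gradient Descent (SGD) on whatever has arrived until a deadline expires. A fast node revisits the received samples many times and may overfit them. This letter asks whether the number of packets affects overfitting when the amounts of data and computation are held fixed. For smooth convex losses with a common minimizer, we determine the worst-case optimality gap of the averaged iterate as a function of payload, stepsize and processor speed. The bounds match up to a logarithmic factor for the standard protocol, and up to universal constants after a small change in how each block is initialized. When $m$ samples arrive in $B$ packets, the overfitting term saturates at order $1/B^2$. Hence about $\sqrt m$ packets are necessary and sufficient to keep the gap at order $1/m$ as the processor gets faster.

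## I. Introduction

In pipelined edge learning, a processor near the user starts training before the upload of the data is complete. Skatchkovsky and Simeone [1] studied this protocol under a deadline and a fixed overhead per packet. They chose the payload by balancing the number of delivered samples against the time left for training. Their computable bound charges each undelivered sample the largest loss allowed by smoothness, so it does not describe how the model generalizes to the samples left on the device.

Other research on learning from arriving data has addressed retransmissions [2] and the cost of tracking the minimizer of a growing sum [3]. The generalization of multi-pass SGD has mostly been studied with all $m$ samples available from the start, using algorithmic stability [4]–[6]. For smooth convex losses with a common minimizer, the closest result is the bound of Lei and Ying [5]. In the form given in [7], it is of order
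$$\frac1{rm}+\frac1m+\frac rm, \tag{1}$$
where $r$ is the number of passes times the normalized stepsize. The tightness of the last term is questioned in [7], and overfitting constructions for nonsmooth losses appear in [8]–[10]. A regularizing effect of batches is known for a minimum-norm estimator in noisy Gaussian linear regression [11].

In this work, we fix the number of delivered samples and the total number of updates. Does it matter in how many packets the samples arrive? We show that it does, provided that the iterates are averaged. With $B$ packets, the last term of (1) becomes
$$\min\Big\{\frac{r}{Bm},\ \frac1{B^2}\Big\},$$
up to the logarithmic factor mentioned above, and this dependence on $B$ cannot be improved. For example, at $r=m$ the bound (1) is vacuous, whereas $\sqrt m$ packets give a gap of order $1/m$ with the same data, stepsize and number of updates.

Sec. II describes the protocol and Sec. III lists the assumptions. Sec. IV states the bounds and derives a rule for the payload, which Sec. V illustrates. Sec. VI concludes, and the proofs are in the appendices.

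## II. System model

We adopt the model of [1]. The device holds a set $\mathcal X$ of $N$ samples, and the objective is
$$\mathcal L(w)=\frac1N\sum_{x\in\mathcal X}\ell(w,x),\qquad w\in\mathbb R^d .$$
Sending one sample takes one time unit, and one SGD update takes $\tau_p$ units. A packet carries $n_c$ samples and an overhead of duration $n_o$. The samples are sent in a uniformly random order $x_1,\dots,x_N$. We write $\mathcal X_b$ for the content of packet $b$, and $\tilde{\mathcal L}_b$ for the average loss over the first $b$ packets.

We number only the blocks in which training takes place, so that $b$ packets are available in block $b$. For a deadline $T$, the numbers of blocks, of updates per block, and of samples available for training are
$$B=\Big\lfloor \frac T{n_c+n_o}\Big\rfloor-1,\qquad n_p=\Big\lfloor\frac{n_c+n_o}{\tau_p}\Big\rfloor,\qquad m=Bn_c .$$
We assume $B,n_p\ge1$ and $m\le N$. Starting from a fixed point $w_1^0$, the node computes
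$$w_b^j=w_b^{j-1}-\alpha\nabla\ell\big(w_b^{j-1},x_{I_b^j}\big),\qquad j=1,\dots,n_p, \tag{2}$$
where the indices $I_b^j$ are uniform on $\{1,\dots,bn_c\}$ and independent of each other and of the ordering. The block averages and the output are
$$u_b=\frac1{n_p}\sum_{j=0}^{n_p-1}w_b^j,\qquad \bar w=\frac1B\sum_{b=1}^Bu_b .$$

We consider two ways of starting the next block:
$$w_{b+1}^0=w_b^{n_p}\quad\text{(plain)},\qquad\qquad w_{b+1}^0=\tfrac13\big(w_b^0+u_b+w_b^{n_p}\big)\quad\text{(damped)}.$$
The plain rule is that of [1]. The damped rule is a Krasnosel'skii–Mann relaxation, similar to Lookahead [12], and requires no extra gradients.

## III. Technical assumptions

We use the following assumptions.

- **(A1)** Each $\ell(\cdot,x)$ is convex and $L$-smooth on $\mathbb R^d$.
- **(A2)** Some $w^*$ with $\|w_1^0-w^*\|\le D$ minimizes every $\ell(\cdot,x)$. We subtract constants so that $\ell(w^*,x)=0$. The optimality gap of $w$ is then $\mathcal L(w)$.
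- **(A3)** Each loss satisfies the Polyak–Łojasiewicz condition $2L\,\ell(w,x)\le\|\nabla\ell(w,x)\|^2$.

Assumption (A2) is the interpolation condition for overparameterized models, and it is not made in [1]. Assumption (A3) is the per-sample condition of [1] with the most favorable constant. Our upper bounds do not need it, and our lower bounds hold in spite of it.

For $\alpha\le1/L$, the iterates stay within distance $D$ of $w^*$, where the gradients have norm at most $LD$. Thus the iterates and the gradient variance are bounded, as required in [1].

For an output rule $\hat w$, let $G(\hat w)$ be the supremum of $\mathrm E[\mathcal L(\hat w)]$ over all problems with $N$ samples, in any dimension, that satisfy (A1)–(A3). The symbol $\asymp$ denotes equality up to universal constant factors.

## IV. Convergence analysis

Throughout, $0<\alpha\le1/L$, and we set
$$\eta=\alpha L,\qquad r=\frac{\eta\,n_p}{n_c}.$$
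As in (1), $r$ is the number of updates per sample times the normalized stepsize.

**Theorem 1.** *Under (A1)–(A2), there is a universal constant $C$ such that*
$$\mathrm E[\mathcal L(\bar w)]\le C\,LD^2\left[\frac1{rm}+\frac\Lambda m+\frac1{B^2}\min\Big\{\Lambda,\frac r{n_c}\Big\}\right], \tag{3}$$
*where $\Lambda=\min\{B,\,1+\ln n_p\}$ for the plain rule and $\Lambda=1$ for the damped rule.*

*Proof:* See Appendix A.

The three terms account for limited computation, limited data, and overfitting. For $B=1$ we recover (1). Since (3) does not depend on $N$, it also bounds the population risk for i.i.d. data: draw $\mathcal X$ from the population and let $N\to\infty$.

The usual online-to-batch argument [13] bounds the loss of the average by the average of the losses. It cannot give better than $1/B$ for a fast processor, because a single block can have a loss of order $LD^2$ (Appendix B). The rate $1/B^2$ comes instead from cancellation. We measure how each $u_b$ would move if a test sample were inserted into the latest packet. These displacements are martingale differences, except for a mean whose squared norm is smaller than the variance of $u_b$ by a factor $n_c$. This part of the argument applies to any learner.

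**Proposition 1.** *Assume (A1)–(A2). Let $u_b$ be any square-integrable function of the first $b$ packets and of $b$ independent random seeds, one per block, and let $\bar w=B^{-1}\sum_bu_b$. Let $\mathcal F_b$ be generated by these packets and seeds, and define*
$$V=\sum_{b=1}^BV_b,\qquad V_b=\mathrm E\big\|u_b-\mathrm E[u_b\mid\mathcal F_{b-1}]\big\|^2 .$$
*Then*
$$\mathrm E[\mathcal L(\bar w)]\le\frac2B\sum_{b=1}^Bb\,\mathrm E[\tilde{\mathcal L}_b(u_b)]+LV\Big(\frac8{B^2}+\frac2m\Big). \tag{4}$$

*Proof:* See Steps 1 and 2 of Appendix A.

For instance, let $u_b$ be the point closest to $u_0=w_1^0$ that fits the first $b$ packets exactly. The projection inequality gives $\|u_b-u_{b-1}\|^2\le\|u_b-u_0\|^2-\|u_{b-1}-u_0\|^2$, so $V\le D^2$. The average of these interpolators therefore has gap at most $LD^2(8/B^2+2/m)$. Accelerated minibatch SGD attains the same order with $B$ gradient steps [14]. There, $1/B^2$ is an optimization error obtained through momentum, while here it limits the overfitting of fully trained models.

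We now show that all three terms of (3) are needed.

**Theorem 2.** *Let $N\ge2m$ and $rm\ge1$. There is a universal constant $c_0>0$ such that the following hold for both the plain and the damped rule.*

*(a) The averaged iterate satisfies*
$$G(\bar w)\ge c_0LD^2\left[\frac1{rm}+\frac1m+\frac1{B^2}\min\Big\{1,\frac r{n_c}\Big\}\right]. \tag{5}$$

*(b) The last iterate satisfies $G(w_B^{n_p})\ge c_0LD^2\min\{1,\eta n_p/m^2\}$.*

*(c) If $\eta n_p\ge m^2$, then every fixed probability vector $(\pi_1,\dots,\pi_B)$ satisfies*
$$G\Big(\sum_b\pi_bu_b\Big)\ge c_0LD^2\Big(\frac1m+\frac1{B^2}\Big).$$

*Proof:* See Appendix B.

Bounds (3) and (5) agree up to a factor $O(\Lambda)$. With the damped rule, the gap is therefore $O(LD^2/m)$ for all $r\ge1$ if and only if $B=\Omega(\sqrt m)$. By part (c), reweighting the blocks or discarding the early ones does not lower this threshold.

Part (b) shows that averaging is essential. For a sufficiently fast processor, the last iterate has a gap of order $LD^2$ for every payload. In particular, the charge of order $LD^2$ for undelivered samples in [1, Corollary 1] cannot be reduced in general.

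We next express the result in terms of the system parameters.

**Corollary 1.** *Let $s=\eta/\tau_p$. Assume that $n_o$ is an integer with $\max\{1,\tau_p\}\le n_o\le T/4$, that $N\ge2T$, and that $sT\ge6$. For the damped rule,*
$$\frac{G(\bar w)}{LD^2}\asymp\begin{cases}\dfrac1{sT}+\dfrac{n_o}{n_cT}+\dfrac{n_o^2}{T^2}\min\Big\{1,\dfrac{sn_o}{n_c^2}\Big\},&n_c\le n_o,\\[3mm] \dfrac1{sT}+\dfrac1T+\dfrac{n_c\min\{n_c,s\}}{T^2},&n_c\ge n_o.\end{cases} \tag{6}$$
*The payload $n_c=n_o$ is optimal up to a universal constant. For $s\ge1$, the gap is $O(LD^2/T)$ if and only if $n_c=\Omega(n_o)$ and $n_c=O(\max\{\sqrt T,T/s\})$. For the plain rule, (6) holds up to a factor $O(\Lambda)$.*

*Proof:* See Appendix C.

The overhead thus sets a lower limit on the payload, while overfitting sets an upper limit. The upper limit decreases as the processor gets faster, until it reaches $\sqrt T$.

## V. Example

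We evaluate (6) for $n_o\asymp T^{1/4}$. The entries below are orders of the worst-case gap $G(\bar w)/(LD^2)$, and are not simulation results.

| Payload $n_c$ | $s=1$ | $s=T^{1/2}$ | $s\ge T$ |
|---|---|---|---|
| One sample | $T^{-3/4}$ | $T^{-3/4}$ | $T^{-3/4}$ |
| Between $n_o$ and $\sqrt T$ | $T^{-1}$ | $T^{-1}$ | $T^{-1}$ |
| $\sqrt{Tn_o}-n_o$ | $T^{-1}$ | $T^{-7/8}$ | $T^{-3/4}$ |
| One packet ($B=1$) | $T^{-1}$ | $T^{-1/2}$ | $1$ |

Up to rounding, the payload in the third row maximizes the number $m$ of samples available for training. It would seem the natural choice when computation is abundant. In that regime, however, its gap exceeds the optimum by a factor of order $n_o$.

## VI. Conclusions

We have shown that packetization limits the overfitting of averaged SGD, and we have determined the size of this effect. Overfitting can also be avoided by lowering the stepsize until $r\asymp1$. Using $\sqrt m$ packets removes the need to tune the stepsize to the processor speed in this way.

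The upper bound for SGD relies on interpolation, and the hard instances have dimension exponential in $N$. We have not determined whether the factor $\Lambda$ is necessary for the plain rule. Noisy losses and bounded dimension are natural directions for further work.

## Appendix A: Proof of Theorem 1 and Proposition 1

Replacing $\ell(w,x)$ by $\ell(w^*+Dw,x)/(LD^2)$, we assume in Appendices A and B that $L=D=1$, $w^*=0$ and $\alpha=\eta$. Each loss $f=\ell(\cdot,x)$ then satisfies the following standard consequences of [15, Theorem 2.1.5]:
$$\|\nabla f(w)\|^2\le2f(w),\qquad\langle\nabla f(w),w\rangle\ge f(w)+\tfrac12\|\nabla f(w)\|^2,\qquad f(w)\le2f(z)+\|w-z\|^2. \tag{7}$$
Moreover, the map $w\mapsto w-\eta\nabla f(w)$ is nonexpansive.

**Step 1: Inserting a test sample.** Fix integers $1\le k_b\le b$. Let $W_b$ be the set of the $k_bn_c$ positions in packets $b-k_b+1,\dots,b$. Draw $y$ uniformly from $\mathcal X$ and each $J_b$ uniformly from $W_b$, independently of everything else.

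For each $b$, modify the original ordering as follows. If $y$ is in the first $b$ packets, change nothing. Otherwise, swap $y$ with $x_{J_b}$. Let $z_b$ be the value of $u_b$ computed from the modified ordering with the same seeds, which for SGD are the indices in (2). Put $\Delta_b=z_b-u_b$.

The position of $y$ in the original ordering is uniform and independent of that ordering. Given that it exceeds $bn_c$ and that $J_b=i$, the modified ordering is uniform and has $y$ in position $i$. Hence
$$\mathrm E\,\ell(z_b,y)=\frac1N\sum_{i\le bn_c}\mathrm E\,\ell(u_b,x_i)+\frac{N-bn_c}{N|W_b|}\sum_{i\in W_b}\mathrm E\,\ell(u_b,x_i)\le\frac b{k_b}\mathrm E\,\tilde{\mathcal L}_b(u_b),$$
because each position has total coefficient at most $1/|W_b|$.

We have $\mathrm E\,\mathcal L(\bar w)=\mathrm E\,\ell(\bar w,y)$. Applying the last inequality of (7) with $z=B^{-1}\sum_bz_b$, and then convexity, gives
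$$\mathrm E\,\mathcal L(\bar w)\le\frac2B\sum_b\frac b{k_b}\mathrm E\,\tilde{\mathcal L}_b(u_b)+\frac1{B^2}\mathrm E\Big\|\sum_b\Delta_b\Big\|^2. \tag{8}$$

**Step 2: Cancellation across blocks.** Consider a block with $k_b=1$ and condition on $\mathcal F_{b-1}$. Let $R$ be the set of samples outside the first $b-1$ packets, and let $U=u_b-\mathrm E[u_b\mid\mathcal F_{b-1}]$.

If $y\notin R$, then $\Delta_b=0$. Given $y=x\in R$, the modified packet $b$ is uniform among the ordered packets from $R$ that contain $x$. After averaging over $x\in R$, it is uniform among all ordered packets from $R$. Thus $z_b$ and $u_b$ have the same conditional law, and
$$\mathrm E\|\Delta_b\|^2\le4V_b. \tag{9}$$

Let $\mathcal G_b$ be generated by $\mathcal F_b$, $y$ and $J_1,\dots,J_b$. Then $\Delta_b$ is $\mathcal G_b$-measurable and $\mathrm E[\Delta_b\mid\mathcal G_{b-1}]=h_b(y)$, where
$$h_b(x)=\mathrm E[U\mid\mathcal F_{b-1},\,x\in\mathcal X_b]\ \text{ for }x\in R,\qquad h_b(x)=0\ \text{ otherwise}.$$
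We bound $h_b$ by the projection argument of Hoeffding [16]. Put $H=|R|^{-1}\sum_{x\in R}\|h_b(x)\|^2$ and $Y=\sum_{x\in\mathcal X_b}h_b(x)$. Each $x\in R$ belongs to $\mathcal X_b$ with probability $n_c/|R|$, so
$$\sum_{x\in R}h_b(x)=0,\qquad\mathrm E[\langle U,Y\rangle\mid\mathcal F_{b-1}]=n_cH.$$
By the first identity, the cross terms in $\|Y\|^2$ have nonpositive mean, whence $\mathrm E[\|Y\|^2\mid\mathcal F_{b-1}]\le n_cH$. The second identity and the Cauchy–Schwarz inequality then yield $n_cH\le\mathrm E[\|U\|^2\mid\mathcal F_{b-1}]$. Therefore $\mathrm E\|h_b(y)\|^2\le V_b/n_c$.

The vectors $\Delta_b-h_b(y)$ are martingale differences, with second moments at most $\mathrm E\|\Delta_b\|^2$. Consequently,
$$\mathrm E\Big\|\sum_{b:\,k_b=1}\Delta_b\Big\|^2\le2\sum_{b:\,k_b=1}\mathrm E\|\Delta_b\|^2+\frac{2BV}{n_c}. \tag{10}$$
Taking $k_b=1$ for all $b$ in (8)–(10) proves Proposition 1.

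**Step 3: Total loss and variance of SGD.** Write $\ell_b^j=\ell(w_b^{j-1},x_{I_b^j})$ and $e_b=2\eta\sum_j\ell_b^j$. By (7),
$$\|w_b^j\|^2\le\|w_b^{j-1}\|^2-2\eta\,\ell_b^j. \tag{11}$$
All iterates therefore lie in the unit ball, and $e_b\le1$. We claim that, for both rules,
$$\sum_be_b\le3\ \text{ surely},\qquad V\le9\Lambda. \tag{12}$$
Note that $V_b\le\mathrm E\|u_b-w_b^0\|^2$, because $w_b^0$ is $\mathcal F_{b-1}$-measurable.

Consider the damped rule first. The squared norm of the mean of three vectors equals their mean squared norm, minus one ninth of the sum of their three squared distances. With (11), this gives
$$\|w_{b+1}^0\|^2\le\|w_b^0\|^2-\tfrac13e_b-\tfrac19\|u_b-w_b^0\|^2.$$
Summing over $b$ proves (12).

For the plain rule, (11) gives $\sum_be_b\le1$ and $V\le B$. To obtain a logarithmic bound, we compare each iterate with earlier ones, as in [17]. For any $v$, convexity and (7) imply
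$$\|w_b^j-v\|^2\le\|w_b^{j-1}-v\|^2+2\eta\,\ell(v,x_{I_b^j}).$$
Put $a_j=2\eta\,\mathrm E\,\tilde{\mathcal L}_b(w_b^j)$, so that $\sum_{j<n_p}a_j=\mathrm E\,e_b$. Choosing $v=w_b^j$ for the updates after the $j$-th gives $\mathrm E\|w_b^t-w_b^j\|^2\le(t-j)a_j$ for $t\ge j$.

Define the intervals $Q_l=\{2^l-1,\dots,2^{l+1}-2\}$. Any $t<n_p$ lies in some $Q_g$ with $g\le\log_2n_p$. For $l<g$, let $j_l$ minimize $a_j$ over $Q_l$, and set $j_g=t$. Then $j_0=0$ and $j_{l+1}-j_l\le3|Q_l|$, so
$$\mathrm E\|w_b^t-w_b^0\|^2\le g\sum_{l<g}\mathrm E\|w_b^{j_{l+1}}-w_b^{j_l}\|^2\le3g\sum_{l<g}\sum_{j\in Q_l}a_j\le3\log_2(n_p)\,\mathrm E\,e_b .$$
Averaging over $t$ and summing over $b$ gives $V\le3\log_2n_p$. This completes the proof of (12).

**Step 4: Sensitivity to a recent sample.** We apply the stability argument of [4]–[6] to the positions in $W_b$. Let
$$\epsilon_i=2\eta\,\mathrm E\sum_{b,j}\mathbf 1\{I_b^j=i\}\,\ell_b^j,$$
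so that $\sum_i\epsilon_i\le3$. Fix $b$ and $i\in W_b$, and index the updates of blocks $1,\dots,b$ by $t$. Let $\chi_t$ indicate that update $t$ draws position $i$, and let $p_t=\mathrm E\chi_t$. Let $\gamma_t$ be the norm of $\nabla\ell(\cdot,x_i)$ just before that update. Define $A=\eta\sum_t\chi_t\gamma_t$ and $P=\sum_tp_t$.

Consider the run that skips every update drawing position $i$. Its distance from the actual run grows by at most $\eta\gamma_t$ at a skipped update. The other updates are nonexpansive, and the remaining operations are convex combinations. Hence its $b$-th block average is within distance $A$ of $u_b$.

When $J_b=i$, the skipping run is the same for the original and the modified ordering, up to the end of block $b$. Given that a swap occurs, we thus have $\|\Delta_b\|\le A+A'$, where $A'$ has the same law as $A$.

Write $\chi_t=p_t+(\chi_t-p_t)$. We apply the Cauchy–Schwarz inequality to the first part of $A$, and martingale orthogonality to the second. With (7), this gives
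$$\mathrm EA^2\le2\eta^2(P+1)\sum_tp_t\,\mathrm E\gamma_t^2\le2(1+\eta P)\,\epsilon_i .$$

Now choose $k_b=\lceil\theta b\rceil$ with $\theta=\min\{1/2,1/r\}$. Every packet in $W_b$ has index larger than $b/2$. Hence $P\le2k_bn_p/(bn_c)$, and
$$\mathrm E\|\Delta_b\|^2\le\frac8{k_bn_c}\Big(1+\frac{2rk_b}b\Big)\sum_{i\in W_b}\epsilon_i. \tag{13}$$

**Step 5: Summation.** The sets $W_b$ with $k_b=1$ are disjoint. By (9), (12) and (13),
$$\sum_{b:\,k_b=1}\mathrm E\|\Delta_b\|^2\le\min\Big\{36\Lambda,\frac{24+48r}{n_c}\Big\}\le\frac{24}{n_c}+48\min\Big\{\Lambda,\frac r{n_c}\Big\}. \tag{14}$$

If $k_b\ge2$, then $k_b\le2\theta b\le2b/r$, so the parenthesis in (13) is at most $5$. Suppose that packet $a$ lies in $W_b$. Then $a\le b<2a$, and so $k_a\le k_b\le2k_a$. Since also $b-a<k_b$, there are at most $2k_a$ such blocks, and the sum of $1/k_b$ over them is at most $2$. It follows that
$$\mathrm E\Big\|\sum_{b:\,k_b\ge2}\Delta_b\Big\|^2\le B\sum_{b:\,k_b\ge2}\mathrm E\|\Delta_b\|^2\le\frac{240B}{n_c}. \tag{15}$$

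Finally, convexity gives $\mathrm E\,\tilde{\mathcal L}_b(u_b)\le\mathrm E\,e_b/(2\eta n_p)$, and $b/k_b\le1/\theta$. The first term of (8) is therefore at most $3/(\theta rm)\le6/(rm)+3/m$. We split the second term into the two groups of blocks, at the cost of a factor $2$, and use (10), (14) and (15):
$$\mathrm E\,\mathcal L(\bar w)\le\frac6{rm}+\frac{483+36\Lambda}m+\frac{96}{B^2n_c}+\frac{192}{B^2}\min\Big\{\Lambda,\frac r{n_c}\Big\}.$$
Since $B^2n_c\ge m$ and $\Lambda\ge1$, this proves (3). ∎

## Appendix B: Proof of Theorem 2

Let $\hat w$ be any of the three outputs in the theorem. It suffices to bound $G(\hat w)$ from below by each term separately.

**Step 1: The terms $1/(rm)$ and $1/m$.** Let $M=\min\{m,rm\}\ge1$, $d=1$ and $w_1^0=1$. Give $\lfloor N/(2M)\rfloor$ samples the loss $w^2/2$, and give the others the loss $0$. The fraction $\beta$ of nonzero losses lies in $[1/(4M),1/(2M)]$.

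All iterates lie in $[0,1]$, and they equal $1$ unless a nonzero loss is among the first $m$ samples. They are also at least $1-\eta K$, where $K$ counts the updates that draw a nonzero loss. Hence $\mathrm E\hat w\ge1-\beta\min\{m,\eta Bn_p\}\ge1/2$, and
$$G(\hat w)\ge\frac\beta8\ge\frac1{32\min\{m,rm\}}. \tag{16}$$

**Step 2: An instance aimed at one block.** As in [8], [9], we use exponentially many directions to encode subsets of the data. Fix a block $b$, and set
$$n=bn_c,\qquad q=10^{-8}\min\{1,\eta n_p/n^2\}.$$
Below, $S$ and $S'$ denote $n$-element subsets of $\mathcal X$, and $\delta=|S\setminus S'|$.

For $l=1,\dots,n$, let $\sigma_l=2^{-l}\sqrt q$ and $\kappa_l=(1-\sigma_l^2)^{1/2}$. Let $v_l(S)\in(\mathbb R^2)^{\otimes N}$ be the tensor product whose factor $x$ is $(\kappa_l,\sigma_l)$ if $x\in S$, and $(1,0)$ otherwise. Let $v_l(S,x)$ be obtained by replacing factor $x$ with $(\sigma_l,-\kappa_l)$. These unit vectors satisfy
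$$\langle v_l(S),v_l(S')\rangle=\kappa_l^{2\delta},\qquad\langle v_l(S,x),v_l(S')\rangle=\begin{cases}0,&x\in S',\\ \sigma_l\kappa_l^{2\delta-1},&x\in S\setminus S'.\end{cases} \tag{17}$$

In the direct sum of $\mathbb R$ and $n$ copies of $(\mathbb R^2)^{\otimes N}$, define
$$z(S)=\big(1,\,(2^{-l/2}v_l(S))_l\big),\qquad\phi(S,x)=\big(0,\,(2^{l/2}\sigma_lv_l(S,x))_l\big).$$
Then $\|z(S)\|^2\le2$ and $\|\phi(S,x)\|^2\le q$. Let $\mathcal C_x$ be the convex cone generated by $\{z(S'):x\in S'\}$, and take
$$\ell(w,x)=\tfrac12\operatorname{dist}(w,\mathcal C_x)^2,\qquad w_1^0=(1,0,\dots,0).$$
The gradient of this loss is $w$ minus its projection on $\mathcal C_x$. Thus (A1)–(A3) hold with $L=D=1$ and $w^*=0$. By (17), $\phi(S,x)$ is orthogonal to $\mathcal C_x$.

**Step 3: A point that fits $S$ is close to the ray $Z_S=\{\lambda z(S):\lambda\ge0\}$.** Let $\rho_S(w)^2=n^{-1}\sum_{x\in S}\operatorname{dist}(w,\mathcal C_x)^2$. We claim that, for $\|w\|\le1$,
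$$\operatorname{dist}(w,Z_S)\le\rho_S(w)+\big(14\,n\sqrt q\,\rho_S(w)\big)^{1/2}. \tag{18}$$

By (17), $\sum_{x\in S}\langle\phi(S,x),z(S')\rangle=\sum_l\delta\sigma_l^2\kappa_l^{2\delta-1}$. Each term is nonnegative and at least $\delta\sigma_l^2(1-\delta\sigma_l^2)$. If $\delta q\le1$, the term $l=1$ is at least $3\delta q/16$. If $\delta q>1$, some $l\le n$ has $\delta\sigma_l^2\in(1/5,4/5]$, and that term is at least $4/25$. The sum is thus at least $\min\{1,\delta q\}/7$. Consequently,
$$\|z(S')-z(S)\|^2=2\sum_l2^{-l}(1-\kappa_l^{2\delta})\le2\min\{1,\delta q\}\le14\sum_{x\in S}\langle\phi(S,x),z(S')\rangle. \tag{19}$$

Let $p=\sum_{S'}\lambda_{S'}z(S')$, with $\lambda_{S'}\ge0$, be the projection of $w$ on the cone generated by all the $z(S')$. This cone contains every $\mathcal C_x$. Hence $\|w-p\|\le\rho_S(w)$, and nonexpansiveness of the projection gives $\operatorname{dist}(p,\mathcal C_x)\le\operatorname{dist}(w,\mathcal C_x)$. The first coordinate of $p$ is $\lambda=\sum_{S'}\lambda_{S'}\le\|p\|\le1$. By the Cauchy–Schwarz inequality and (19),
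$$\|p-\lambda z(S)\|^2\le\lambda\sum_{S'}\lambda_{S'}\|z(S')-z(S)\|^2\le14\sum_{x\in S}\langle\phi(S,x),p\rangle\le14\sqrt q\sum_{x\in S}\operatorname{dist}(p,\mathcal C_x).$$
The last sum is at most $n\rho_S(w)$, which proves (18).

**Step 4: SGD reaches the ray away from the origin.** From now on, $S$ is the random set formed by the first $b$ packets, and $v=(0,v_1(S),0,\dots,0)$. Assume $\eta n_p\ge800$.

For $x\in S$, the gradient $\nabla\ell(w,x)$ lies in the polar cone of $\mathcal C_x$, so its inner product with $z(S)$ is nonpositive. Every iterate $w$ up to the end of block $b$ therefore satisfies $\langle w,z(S)\rangle\ge\langle w_1^0,z(S)\rangle=1$. Its projection on $Z_S$ is $\mu z(S)$ with $\mu\ge1/2$, and hence
$$\langle v,w\rangle\ge\frac1{2\sqrt2}-\operatorname{dist}(w,Z_S). \tag{20}$$

By (11), $\sum_{j<n_p}\mathrm E\,\rho_S(w_b^j)^2=\mathrm E\,e_b/\eta\le1/\eta$. Some $j_0<\lceil n_p/2\rceil$ thus has $\mathrm E\,\rho_S(w_b^{j_0})^2\le2/(\eta n_p)$. By (18) and Jensen's inequality,
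$$\mathrm E\operatorname{dist}(w_b^{j_0},Z_S)\le\tfrac1{20}+\big(14\sqrt2\cdot10^{-4}\big)^{1/2}\le\tfrac1{10}.$$
The updates of block $b$ are nonexpansive and fix every point of $Z_S$, so this distance does not increase within the block. With (20), we obtain
$$\mathrm E\langle v,w_b^j\rangle\ge\tfrac14,\qquad j_0\le j\le n_p. \tag{21}$$

**Step 5: The other iterates cannot cancel this component.** Let $\hat w=\sum_a\pi_au_a$, and suppose that block $b$ has the largest weight $\pi_*$. By (17), $v$ has nonnegative inner product with every point of every $\mathcal C_x$. Hence $\langle v,w_a^{j-1}\rangle\ge-(2\ell_a^j)^{1/2}$ for all $a$ and $j$. By the Cauchy–Schwarz inequality, (12), and $\sum_a\pi_a^2\le\pi_*$,
$$\sum_{a,j}\frac{\pi_a}{n_p}(2\ell_a^j)^{1/2}\le\Big(\frac{3\pi_*}{\eta n_p}\Big)^{1/2}.$$
The iterates covered by (21) have total weight at least $\pi_*/2$. Therefore, if $\eta n_p\pi_*\ge800$,
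$$\mathrm E\langle v,\hat w\rangle\ge\frac{\pi_*}8-\Big(\frac{3\pi_*}{\eta n_p}\Big)^{1/2}\ge\frac{\pi_*}{16}. \tag{22}$$
For the last iterate, we take $b=B$ and $\pi_*=1$, and the same conclusion follows directly from (21).

**Step 6: The loss outside $S$.** For $x\notin S$, we have $v_1(S,x)=\sigma_1v_1(S)-\kappa_1v^x$, where $v^x$ is obtained from $v_1(S)$ by replacing factor $x$ with $(0,1)$. The $N-n$ vectors $v^x$ are orthonormal. The unit vector $(0,v_1(S,x),0,\dots,0)$ is orthogonal to $\mathcal C_x$, so its inner product with $w$ is at most $\operatorname{dist}(w,\mathcal C_x)$. Since $N-n\ge N/2\ge m$, every $w$ in the unit ball satisfies
$$2\sqrt{\mathcal L(w)}\ge\frac1{N-n}\sum_{x\notin S}\operatorname{dist}(w,\mathcal C_x)\ge\frac{\sqrt q}2\langle v,w\rangle-\frac1{\sqrt m}. \tag{23}$$

Put $\Gamma=\pi_*^2\min\{1,\eta n_p/n^2\}=10^8q\pi_*^2$ and $C_1=2^{12}\cdot10^8$. If $\Gamma<C_1/m$, then (16) already gives $G(\hat w)\ge\Gamma/(32C_1)$. If $\Gamma\ge C_1/m$ and $\eta n_p\pi_*\ge800$, then (22) and (23) give
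$$2\sqrt{\mathrm E\,\mathcal L(\hat w)}\ge\frac{\sqrt q\,\pi_*}{32}-\frac1{\sqrt m}\ge\frac{\sqrt q\,\pi_*}{64},$$
so that $G(\hat w)\ge\Gamma/(4C_1)$.

It remains to choose $b$ in each case, and to check that $\Gamma\ge C_1/m$ implies $\eta n_p\pi_*\ge800$.

- For (a), take $b=1$ and $\pi_*=1/B$. Then $\Gamma=B^{-2}\min\{1,r/n_c\}$, and $\eta n_p\pi_*\ge\Gamma Bn_c^2\ge C_1n_c$.
- For (b), take $b=B$ and $\pi_*=1$. Then $\Gamma=\min\{1,\eta n_p/m^2\}$, and $\eta n_p\ge\Gamma m^2\ge C_1m$.
- For (c), take a block of largest weight. Then $\Gamma=\pi_*^2\ge1/B^2$, and $\eta n_p\pi_*\ge m^2/B\ge m\ge C_1/\Gamma\ge C_1$.

Together with (16), this proves the theorem. ∎

## Appendix C: Proof of Corollary 1

Write $\nu=n_c+n_o$. Since $B\ge1$ and $\nu\ge\tau_p$, we have
$$\frac T{3\nu}\le B\le\frac T\nu,\qquad\frac{s\nu}2\le\eta n_p\le s\nu .$$
Hence $m\le T\le N/2$ and $rm=\eta Bn_p\ge sT/6\ge1$, so both theorems apply. For the damped rule they give
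$$\frac{G(\bar w)}{LD^2}\asymp\frac1{sT}+\frac\nu{n_cT}+\frac{\nu^2}{T^2}\min\Big\{1,\frac{s\nu}{n_c^2}\Big\}.$$
For the plain rule, the upper bound has an additional factor of at most $\Lambda$. Substituting $\nu\asymp\max\{n_c,n_o\}$ yields (6).

The first expression in (6) is nonincreasing in $n_c$, the second is nondecreasing, and they agree at $n_c=n_o$. This payload is feasible because $T\ge4n_o$, so it is optimal up to a constant.

Finally, let $s\ge1$. A gap of order $1/T$ requires $n_c=\Omega(n_o)$, in which case the second expression applies up to constants. That expression is $O(1/T)$ exactly when $n_c\min\{n_c,s\}=O(T)$, that is, when $n_c=O(\max\{\sqrt T,T/s\})$. ∎
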